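# A short proof of one-cycle convergence under order restrictions on the rows and columns of a matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Teoh, Nyska, Wormser and Peddada (2008) estimate an order-restricted matrix by applying the Hwang–Peddada procedure alternately to its columns and its rows. Their main theorem states that a single cycle suffices when the weight matrices have rank 1. We derive this theorem, for arbitrary order restrictions, from one observation: under such weights the row operation only forms averages, minima and maxima of entire columns, and an order cone is closed under all three. The argument needs no monotonicity property of the estimator and no comparison of one row with another. It also shows that the row operation preserves any convex constraint on the columns that is closed under minima and maxima.

## 1. Introduction

Suppose that every row of an $I\times J$ parameter $\theta$ is known to satisfy one order restriction and every column another. Typical restrictions are the *simple order* $\eta_1\le\cdots\le\eta_p$, the *umbrella order* $\eta_1\le\cdots\le\eta_i\ge\cdots\ge\eta_p$ and the *simple tree order* $\eta_1\le\eta_i$, $i\ge2$. Building on Dykstra and Robertson [2], Teoh et al. [8] estimate $\theta$ by applying the vector procedure of Hwang and Peddada [5] to the columns and to the rows in turn. In general each operation may undo the ordering achieved by the other. Theorem 2.1 of [8] shows that this does not happen for weight matrices of rank 1.

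The proof in [8] rests on the monotonicity of the Hwang–Peddada operator (Remark 2.2 there). It fixes two linked rows, introduces the family of index sets over which the operator averages, and compares the two rows on each of these sets. The analogous fact for sorting is classical (cf. Gale and Karp [4]). Chernozhukov et al. [1] obtain it for rearrangements, again through the monotonicity of the operator.

In this article we treat each column as a single quantity, so that the theorem follows from the familiar closure properties of an order cone (cf. Robertson et al. [7]). This way of reading a min-max formula is not new. Mösching and Dümbgen [6, Section 2.1] use it, for a simple order, to see that the estimator studied by El Barmi and Mukerjee [3] is a distribution function. Our contribution is to show that it gives the whole theorem of [8].

Section 2 defines the operators and proves the theorem without appeal to any outside result. Section 3 illustrates the argument on ordinal data, and Section 4 compares it with the original proof.

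## 2. Estimation under row and column order restrictions

### 2.1. Notation and the vector procedure

An order restriction is given by a partial order $\preceq$ on $\{1,\ldots,p\}$. Its *order cone* is
$$\mathcal D=\{x\in\mathbb R^p: x_k\le x_l \text{ whenever } k\preceq l\}.$$
Comparable indices are called *linked*, and an index linked to all others is *nodal*. Minima and maxima of vectors are taken componentwise.

Given $x\in\mathbb R^p$ and positive weights $w$, the Hwang–Peddada procedure computes the components of $y=\mathfrak H^{\mathcal D}_w(x)$ one at a time, starting with the nodal ones if there are any. To compute $y_j$, it arranges indices linked to $j$ in a list $k_1,\ldots,k_n$ with
$$k_r=j,\qquad k_a\preceq j\ \text{ for } a<r,\qquad j\preceq k_a\ \text{ for } a>r.$$
Position $a$ carries either the value $z_a=x_{k_a}$ with weight $c_a=w_{k_a}$, or an earlier estimate $z_a=y_{k_a}$, which is *held* by the weight $c_a=B\to\infty$. The min-max formula for a simple order gives
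$$(2.1)\qquad m_j=\min_{s\ge r}\,\max_{t\le r}A_{t,s},\qquad A_{t,s}=\lim_{B\to\infty}\frac{\sum_{a=t}^s c_az_a}{\sum_{a=t}^s c_a}.$$
Thus $A_{t,s}$ is the ordinary mean of the held values among $z_t,\ldots,z_s$ if there are any, and the $w$-weighted mean of $z_t,\ldots,z_s$ otherwise. The new estimate must respect the earlier ones, so
$$(2.2)\qquad y_j=\min\{\max\{m_j,L_j\},U_j\}.$$
Here $L_j$ is the largest earlier $y_k$ with $k\preceq j$, and $U_j$ is the smallest earlier $y_k$ with $j\preceq k$. A bound over an empty set is omitted.

The sequence of indices, the lists and the held positions are fixed in advance for the given restriction. We allow every such choice, so restrictions without a nodal index are included.

**Example 2.1** (Umbrella order). For $\eta_1\le\eta_2\le\eta_3\ge\eta_4\ge\eta_5$, the list $(1,2,5,4,3)$ gives $y_3$. The list $(1,2,3)$, with $y_3$ held, then gives
$$y_1=\min\{x_1,\bar x,y_3\},\qquad y_2=\min\{\max(\bar x,x_2),y_3\},\qquad \bar x=\frac{w_1x_1+w_2x_2}{w_1+w_2}.$$
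These are the formulas of Example 2.2 in [8].

**Remark 2.1.** In [8] one sets $y_j=m_j$ and takes for granted that the result lies in $\mathcal D$. Whenever it does, $L_j\le m_j\le U_j$ holds at every step, so (2.2) returns the same vector. Whenever it does not, the theorem would fail already for a one-column matrix. Hence (2.2) only makes this convention explicit, and no case of the theorem is lost.

The following two properties are used without proof in [8]. We verify them for completeness.

**Lemma 2.1.** *For every $x$, $\mathfrak H^{\mathcal D}_w(x)\in\mathcal D$. If $x\in\mathcal D$, then $\mathfrak H^{\mathcal D}_w(x)=x$.*

*Proof.* Both claims follow by induction over the steps. If the estimates preceding $y_j$ obey the order, then $L_j\le U_j$ by transitivity. So $L_j\le y_j\le U_j$, and $y_j$ obeys the order too.

Now let $x\in\mathcal D$, and suppose that the earlier components are unchanged. Then $z_a\le x_j$ for $a\le r$ and $z_a\ge x_j$ for $a\ge r$, whence
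$$x_j\le\min_{s\ge r}A_{r,s}\le m_j\le\max_{t\le r}A_{t,r}\le x_j.$$
Since also $L_j\le x_j\le U_j$, we get $y_j=x_j$. □

### 2.2. Convergence for matrix valued parameters

Let $\mathcal R\subset\mathbb R^J$ and $\mathcal C\subset\mathbb R^I$ be order cones, and let $\Theta$ be the set of $I\times J$ matrices with all rows in $\mathcal R$ and all columns in $\mathcal C$. Let $W_R$ and $W_C$ be $I\times J$ matrices of positive weights. The *row operator* $\mathfrak R=\mathfrak R^{\mathcal R}_{W_R}$ applies $\mathfrak H^{\mathcal R}$ to each row of a matrix, using the corresponding row of $W_R$. The *column operator* $\mathfrak C=\mathfrak C^{\mathcal C}_{W_C}$ applies $\mathfrak H^{\mathcal C}$ to each column, using the corresponding column of $W_C$. The algorithm of [8] iterates $\mathfrak R\circ\mathfrak C$ and $\mathfrak C\circ\mathfrak R$ and averages the two limits.

The smallest case already shows the whole argument.

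**Example 2.2.** Let $J=2$, let the rows be simply ordered, and let row $i$ have weights $(u_iv_1,u_iv_2)$. If $Y$ has columns $Y_1,Y_2$, then $\mathfrak R(Y)$ has columns
$$\min\Big\{Y_1,\frac{v_1Y_1+v_2Y_2}{v_1+v_2}\Big\},\qquad \max\Big\{\frac{v_1Y_1+v_2Y_2}{v_1+v_2},Y_2\Big\}.$$
Any order cone that contains $Y_1$ and $Y_2$ contains these two vectors.

**Theorem 2.1** (Teoh et al. [8]). *Let $\mathcal R$ and $\mathcal C$ be arbitrary order cones, and let $W_R$ and $W_C$ have rank 1. Then for every $X\in\mathbb R^{I\times J}$,*

*(a)* $\mathfrak C\circ(\mathfrak R\circ\mathfrak C)(X)=(\mathfrak R\circ\mathfrak C)(X)\in\Theta$,

*(b)* $\mathfrak R\circ(\mathfrak C\circ\mathfrak R)(X)=(\mathfrak C\circ\mathfrak R)(X)\in\Theta$.

*In particular, both iterations are stationary after their first cycle.*

*Proof.* Write $W_R=uv'$ with $u,v$ positive. The factor $u_i$ cancels from every mean in (2.1), so all rows are processed by the same formula. Hence (2.1) and (2.2), read with whole columns in place of numbers, build the columns of $Z=\mathfrak R(\mathfrak C(X))$ from those of $\mathfrak C(X)$ by convex combinations, minima and maxima. The cone $\mathcal C$ is closed under these operations, as each of them preserves an inequality $x_k\le x_l$. So the columns of $Z$, like those of $\mathfrak C(X)$, lie in $\mathcal C$. By Lemma 2.1, $Z\in\Theta$ and both operators fix $Z$. This is (a), and transposing gives (b). □

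**Remark 2.2.** Part (a) uses the rank of $W_R$ only, and part (b) that of $W_C$ only. The details of (2.1) and (2.2) do not matter either. The proof applies to any procedure with the two properties in Lemma 2.1 that is a fixed composition of weighted means, minima and maxima. This includes every composition of simple order formulas with those properties, which is how the operators are described in Remark 2.2 of [8].

**Remark 2.3.** Let $\mathcal K\subset\mathbb R^I$ be any convex set closed under minima and maxima, and let $W_R$ have rank 1. The same proof shows that if the columns of $Y$ lie in $\mathcal K$, then so do those of $\mathfrak R(Y)$. For instance, $\mathcal K$ may be defined by bounds on the components and by inequalities $x_k\le\rho x_l+d$ with $\rho\ge0$. Monotonicity of the operator alone would not give this: the map $x\mapsto2x$ is monotone, but applying it to every row does not preserve the column constraint $x_2\le x_1+1$.

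## 3. Illustration

Table 4 of [8] reports cumulative proportions over five grades of skin injury for three genotypes of mice, with ten animals per genotype. For hemorrhage the three rows are
$$a=(0,\,0.1,\,0.9,\,1,\,1),\qquad b=(0,\,0,\,1,\,1,\,1),\qquad c=(0.1,\,0.4,\,1,\,1,\,1).$$
Each column is subject to a simple order, which the second column violates. With equal weights, the column operator replaces the rows by
$$\begin{aligned}
\min\Big\{a,\tfrac{a+b}2,\tfrac{a+b+c}3\Big\}&=(0,\,0.05,\,0.9,\,1,\,1),\\
\min\Big\{\max\big(\tfrac{a+b}2,b\big),\max\big(\tfrac{a+b+c}3,\tfrac{b+c}2\big)\Big\}&=(0,\,0.05,\,1,\,1,\,1),\\
\max\Big\{\tfrac{a+b+c}3,\tfrac{b+c}2,c\Big\}&=(0.1,\,0.4,\,1,\,1,\,1).
\end{aligned}$$
The left-hand sides show, before any arithmetic, that the new rows are again vectors of cumulative probabilities. A subsequent row operation therefore changes nothing.

## 4. Discussion

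We have proved the convergence theorem of Teoh et al. [8] for all order restrictions and all positive weight matrices of rank 1. The proof shares one step with the original, namely the cancellation of the factor $u_i$, which is where the hypothesis enters. Making this cancellation first allows the defining formula to be read on whole columns. The monotonicity of the operator, the family of index sets and the row-against-row estimates (2.3) and (2.4) of [8] are then replaced by the closure of $\mathcal C$ under three elementary operations. Since the columns are never taken apart, the argument also covers the wider class of constraints in Remark 2.3.
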